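# The Width Cost of Removing Real Weights from Fully Connected Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarized neural networks (BNNs) are cheap to store and evaluate, but their universal approximation theorems use real weights in the output layer. Yayla, Günzel, Ramosaj and Chen showed that these weights can be replaced by signs and one scaling factor, without bounding the resulting width. We determine this width for fully connected BNNs with $d$ inputs, $n$ neurons in one hidden layer and outputs in $[-1,1]$. At fixed accuracy there are three scenarios: (1) for binary inputs, the worst-case width is $d^{\Theta(\log n)}$ throughout the range $d^{1+\delta}\le n\le 2^{d^{1-\delta}}$; (2) for arbitrary sets of real inputs, it is $n^{(1/2+o(1))n}$; (3) with one more hidden layer, width $O(n^2)$ always suffices. The first result replaces an exponential bound by a tight quasi-polynomial one, and it also holds for ternary weights.

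## 1 Introduction

Neural networks are often deployed on devices with little memory and energy. BNNs [10] suit such devices, since weights and activations in $\{\pm1\}$ reduce multiplication and accumulation to bit operations.

Yayla, Günzel, Ramosaj and Chen [17] proved universal approximation theorems for fully connected BNNs (FC-BNNs) with real output weights. Their last theorem removes those weights. Each one is rounded to a rational number and then realized by copies of the corresponding neuron. This preserves accuracy and depth, but leaves open whether a small network stays small.

The difficulty is cancellation. A network whose output lies in $[-1,1]$ can have exponentially large output weights, and then exponentially many copies are needed. We ask how much can be saved by choosing new hidden neurons.

**Our contributions** answer this question in the following scenarios.

- For binary inputs, Section 4 shows that width $d^{O(\log n)}/\varepsilon^2$ suffices for error $\varepsilon$, however large the original output weights are. This is our main result.
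- Section 5 gives a matching lower bound of $d^{\Omega(\log n)}$. It also shows that every method which keeps the original hidden weight vectors can be forced to use exponential width. Section 6 extends the upper bound to quantized weights.
- For arbitrary input sets, which is the generality of [17], Section 7 shows that width $n^{(1/2-o(1))n}$ can be necessary. Here copying is essentially optimal.
- Section 8 shows that an additional hidden layer reduces the cost to $O(n^2/\varepsilon)$ on every input set.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 9 concludes.

## 2 Related Work

Two lines of research are relevant: (i) approximation by quantized networks and (ii) the size of weights in threshold circuits.

In the first line, the closest result is [17, Theorem 6], described above. Güntürk and Li [7] study approximation by one-bit networks. Sreenivasan et al. [13] simulate ReLU networks by pruning deeper binary ones. These works use other activations and do not determine the cost for a single hidden layer.

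In the second line, Cramer's rule bounds the coefficients of a bounded combination of $n$ linearly independent gates by $n^{n/2}$; see Williams [16, Proposition 1]. Apart from tabulating all $2^d$ inputs, this is the best earlier bound for our problem that we know of. Håstad [9] and Alon and Vũ [1] showed that a single threshold gate can need weights of this order. Goldmann, Håstad and Razborov [6] proved that large weights can be removed with one more layer, and that removing them at depth two can have exponential cost. Their separation concerns the sign of a sum with exponential range, so it does not settle the approximation of a bounded sum.

For polynomials in $0/1$ variables, the results of Knop et al. [11] imply that a Boolean function with $r$ monomials has coefficient $\ell_1$-norm $d^{O(\log^5 r)}$. Chattopadhyay, Dahiya and Lovett [4] relate this norm to approximate sparsity. Monomials form a basis, whereas neurons are redundant, and in our setting the given coefficients need not be small.

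Several of our ingredients are known. Annihilating ridge functions by directional derivatives or differences is classical [5]. Wigderson and Yehudayoff [15] use repeated halving to obtain quasi-polynomial bounds in population recovery. Telescoping along products of generators is standard for random walks on groups [14]. We also use the sampling argument of Maurey, Barron, and Bruck and Smolensky [2, 3], and the discriminator method of Hajnal et al. [8]. The new step is to symmetrize the network over a group in which every generator fixes a constant fraction of the neurons.

## 3 System Model and Preliminary Results

### 3.1 System Model and Network Structures

Let $\sigma_b(t)=1$ for $t>b$ and $\sigma_b(t)=-1$ otherwise. A *neuron* is a function $\mathbf x\mapsto\sigma_b(\mathbf w\cdot\mathbf x)$ with $b\in\mathbb R$. A single-hidden-layer FC-BNN of *width* $n$ on $X\subseteq\mathbb R^d$ computes

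$$\mathcal O(\mathbf x)=\sum_{i=1}^n a_i\,\sigma_{b_i}(\mathbf w^i\cdot\mathbf x),\qquad \mathbf w^i\in\{\pm1\}^d,\quad a_i\in\mathbb R .$$

In a deeper FC-BNN, each hidden layer applies such neurons to all outputs of the preceding layer.

A network has a *binary output layer* if it computes $\alpha S$, where $\alpha\in\mathbb Q$ and $S$ is a sum of the last hidden layer's outputs with signs $\pm1$. An FC-BNN with a binary output layer is *fully binarized*.

Errors are measured in the supremum norm $\|\cdot\|_\infty$ on $X$. The given network is normalized so that $\|\mathcal O\|_\infty\le1$. We take $0<\varepsilon\le1$, $\log=\log_2$ and $\operatorname{sgn}0=1$.

We use two elementary facts. First, suppose that $f$ takes values in $\{\pm1\}$ and $\|\alpha S-f\|_\infty<1$. After negating both $\alpha$ and $S$ if necessary, the integrality of $S$ gives

$$0<\alpha<2\qquad\text{and}\qquad f(\mathbf x)S(\mathbf x)\ge1\quad\text{for all }\mathbf x\in X. \tag{1}$$

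Second, for $g:\mathbb Z\to\mathbb R$ and integers $|t|\le D$, telescoping gives

$$g(t)=\frac{g(D)+g(-D)}2+\sum_{s=-D}^{D-1}\frac{g(s+1)-g(s)}2\,\sigma_s(t). \tag{2}$$

The constant term is a multiple of $\sigma_{-D-1}(t)$.

A *ridge function* is a function $g(\mathbf w\cdot\mathbf x)$ with arbitrary $g$. For $\mathbf w,\mathbf x\in\{\pm1\}^d$, the product $\mathbf w\cdot\mathbf x$ takes $d+1$ values. Such a ridge function is therefore a linear combination of $d+1$ neurons with weight vector $\mathbf w$.

### 3.2 Preliminary Results on Output Weights

Our baseline is the construction of [17], combined with the standard determinant estimate.

**Theorem 1** (after [16, 17])**.** *Let $\mathcal O$ be an FC-BNN on any set $X$, with $\|\mathcal O\|_\infty\le1$ and $n$ neurons in its last hidden layer. Copying and deleting these neurons gives a fully binarized FC-BNN with error below $\varepsilon$ whose last hidden layer has width at most $n^{n/2+1}\lceil n/\varepsilon\rceil$.*

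*Proof.* Express $\mathcal O$ through a maximal linearly independent set of $r\le n$ of these neurons. Their values at some $r$ inputs form an invertible $\pm1$ matrix. By Cramer's rule and Hadamard's inequality, the coefficients have absolute value at most $r^{r/2}$. Round them toward zero to multiples of $\alpha=1/\lceil n/\varepsilon\rceil$, and realize each multiple by signed copies. ∎

We also need the following published result.

**Theorem 2** (Alon and Vũ [1])**.** *For every $n$ there is an invertible matrix $\mathbf H_n\in\{\pm1\}^{n\times n}$ whose inverse has an entry of absolute value $\Lambda_n\ge n^{(1/2-o(1))n}$.*

## 4 Single Hidden Layer, FC-BNN, Binary Inputs

In Sections 4 to 6, the input space is $X=\{\pm1\}^d$. On this space, Theorem 1 can be improved to a quasi-polynomial bound.

**Theorem 3.** *Let $\mathcal O$ be a single-hidden-layer FC-BNN with $m$ distinct hidden weight vectors and $\|\mathcal O\|_\infty\le1$. Some fully binarized single-hidden-layer FC-BNN of width at most*

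$$37\,d^3\,(8d^2)^{2\log m}\,\varepsilon^{-2}$$

*approximates $\mathcal O$ with error below $\varepsilon$.*

Note that $m$ is at most the width of $\mathcal O$. The proof first rewrites $\mathcal O$ exactly, using many neurons with small total weight. It then samples from this representation.

For later use, let the weight alphabet $A$ be either $\{\pm1\}$ or $\{-B,\dots,B\}$ with an integer $B\ge1$. Put $D=d\cdot\max A$, and define

$$\|f\|_A=\min\Big\{\sum_i\|g_i\|_\infty\;:\;f(\mathbf x)=\sum_i g_i(\mathbf w^i\cdot\mathbf x),\quad \mathbf w^i\in A^d,\quad g_i:\mathbb Z\to\mathbb R\Big\}.$$

Such representations exist, because indicators of points are ridge functions. The minimum is attained, because only finitely many weight vectors and arguments matter. The norm $\|\cdot\|_A$ is invariant under permuting and negating coordinates. For a function of fewer coordinates, it is taken on the smaller cube. In dimension zero it is the absolute value.

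The first lemma describes the effect of one elementary symmetry.

**Lemma 4.** *Let $\tau$ swap two coordinates or negate one coordinate. Let $f$ be a sum of ridge functions with real weight vectors, of which $m'$ are not fixed by $\tau$. There is a function $F$ of the coordinates untouched by $\tau$ such that:*

1. *$F$ is a sum of $m'$ ridge functions, whose weight vectors are restrictions of the given ones;*
2. *$\|F\|_\infty\le\|f\|_\infty$;*
3. *$\|f-f\circ\tau\|_A\le4D\,\|F\|_A$.*

*Proof.* List the touched coordinates first, and write $\mathbf y$ for the others. If $\tau$ swaps $x_i$ and $x_j$, put

$$c=2,\qquad v=x_i-x_j,\qquad F(\mathbf y)=\tfrac12\big(f(1,-1,\mathbf y)-f(-1,1,\mathbf y)\big).$$

If $\tau$ negates $x_i$, put

$$c=1,\qquad v=x_i,\qquad F(\mathbf y)=\tfrac12\big(f(1,\mathbf y)-f(-1,\mathbf y)\big).$$

A ridge function whose weight vector is fixed by $\tau$ cancels in $F$. Every other one contributes a single ridge function of $\mathbf y$. This proves the first claim, and the second is immediate.

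In both cases $f-f\circ\tau=2(v/c)F$. Consider a term $g(t)$, with $t=\mathbf w\cdot\mathbf y$, in a representation attaining $\|F\|_A$. Since $|t|\le D-1$, we may assume that $g$ vanishes outside $[-D+1,D-1]$. Define

$$G(s)=\sum_{l\ge0}g(s-c-2cl).$$

At most $D$ summands are nonzero, so $\|G\|_\infty\le D\|g\|_\infty$. Moreover, $G(t+c)-G(t-c)=g(t)$. As $v\in\{-c,0,c\}$, we obtain

$$(v/c)\,g(t)=G(t+v)-G(t-v).$$

Both $t+v$ and $t-v$ are linear forms in $\mathbf x$ with all coefficients in $A$. Hence $\|(v/c)g(t)\|_A\le2D\|g\|_\infty$. Summing over the terms of $F$ proves the third claim. ∎

The second lemma is the core of the argument.

**Lemma 5.** *If $f$ is a sum of $m\ge1$ ridge functions with weight vectors in $\{\pm1\}^d$, where $d\ge1$, then*

$$\|f\|_{\{\pm1\}}\le(8d^2)^{\log m}\,\|f\|_\infty .$$

*Proof.* **Step 1: Symmetrization.** This step holds for every alphabet $A$. Let $T$ be a set of swaps and negations, and let $\Gamma$ be the group they generate. Suppose that each $\pi\in\Gamma$ is a product $\tau_1\circ\dots\circ\tau_r$ of at most $\ell$ members of $T$. Then

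$$f-f\circ\pi=\sum_{s=1}^r(f-f\circ\tau_s)\circ\tau_{s+1}\circ\dots\circ\tau_r .$$

Let $\bar f$ be the average of $f\circ\pi$ over $\Gamma$. Averaging this identity and using the invariance of the norm gives

$$\|f\|_A\le\|\bar f\|_A+\ell\max_{\tau\in T}\|f-f\circ\tau\|_A\le\|\bar f\|_A+4D\ell\max_{\tau\in T}\|F_\tau\|_A, \tag{3}$$

where $F_\tau$ is the function from Lemma 4. An empty maximum is zero.

**Step 2: Choice of generators.** Now let $A=\{\pm1\}$ and $\|f\|_\infty\le1$. For each $j\ge2$, negate coordinate $j$ if necessary, so that at least half of the $m$ weight vectors satisfy $w_j=w_1$. This changes neither norm of $f$.

Let $T$ consist of the swaps $(1\;j)$ for $2\le j\le d$. Each $F_\tau$ is then a sum of at most $m/2$ ridge functions. These swaps generate all permutations, and we can take $\ell=2(d-1)$. Indeed, positions $2,\dots,d$ can be filled in turn by moving the required entry to position $1$ and from there to its destination.

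The average $\bar f$ is symmetric, so it is a ridge function with weight vector $(1,\dots,1)$. It is bounded by $1$, and therefore $\|\bar f\|_A\le1$.

**Step 3: Induction on $m$.** The claim is clear for $m=1$. For $m\ge2$, put $R=(8d^2)^{\log m-1}\ge1$. Each $F_\tau$ is bounded by $1$ and has at most $m/2$ terms, so $\|F_\tau\|_A\le R$ by induction. This also holds when $F_\tau$ has no terms or no variables. By (3),

$$\|f\|_A\le1+8d(d-1)R\le8d^2R=(8d^2)^{\log m}. \qquad ∎$$

It remains to apply the sampling argument of [2, 3].

**Lemma 6.** *Let $R\ge\max\{1,\|f\|_A\}$. Some single-hidden-layer network with hidden weights in $A$, a binary output layer and width at most $37dD^2R^2/\varepsilon^2$ approximates $f$ with error below $\varepsilon$.*

*Proof.* For $f=0$ take $\alpha=0$. Otherwise, apply (2) to each term of an optimal representation. This gives $f=\sum_ic_ih_i$ with neurons $h_i$ and

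$$V:=\sum_i|c_i|\le(2D+1)R\le3DR .$$

Draw $M=\lceil2(d+1)V^2/\varepsilon^2\rceil$ signed neurons independently, choosing $\operatorname{sgn}(c_i)h_i$ with probability $|c_i|/V$. Let $S$ be their sum. For each $\mathbf x$, Hoeffding's inequality gives

$$\Pr\Big[\big|\tfrac VM S(\mathbf x)-f(\mathbf x)\big|\ge\varepsilon\Big]\le2e^{-M\varepsilon^2/(2V^2)}\le2e^{-(d+1)} .$$

There are $2^d$ inputs, so some outcome has error strictly below $\varepsilon$ everywhere. This remains true if $V/M$ is replaced by a sufficiently close rational $\alpha$. Finally, $M\le37dD^2R^2/\varepsilon^2$. ∎

*Proof of Theorem 3.* Grouping the neurons by weight vector writes $\mathcal O$ as a sum of $m$ ridge functions. Apply Lemmas 5 and 6 with $D=d$. ∎

**Remark 1.** Lemma 5 allows arbitrary ridge functions. Theorem 3 therefore also holds when the given network uses any other activation functions.

## 5 Negative Result: Single Hidden Layer, FC-BNN, Binary Inputs

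We now show that the exponent in Theorem 3 has the right order. The lower bound holds even if the new network may use zero weights and only has to get the sign right. Expectations in this section are over uniform $\mathbf x\in\{\pm1\}^d$.

For $1\le k\le d/2$, let $e_k$ be the elementary symmetric polynomial of degree $k$ in $x_{k+1},\dots,x_d$. Define

$$f_k(\mathbf x)=x_1\cdots x_k\cdot\operatorname{sgn}e_k(x_{k+1},\dots,x_d).$$

**Lemma 7.** *A single-hidden-layer FC-BNN with $2^k$ distinct weight vectors and width at most $2^k(d+1)$ computes $f_k$ exactly.*

*Proof.* By symmetry, $\operatorname{sgn}e_k=g(t)$ for some $g:\mathbb Z\to\mathbb R$, where $t=x_{k+1}+\dots+x_d$. The operator $\Delta G(t)=G(t+1)-G(t-1)$ is surjective on functions on $\mathbb Z$, so there is a $G$ with $\Delta^kG=g$. Substituting $v_i=u_ix_i$ shows that

$$\sum_{\mathbf u\in\{\pm1\}^k}u_1\cdots u_k\,G(u_1x_1+\dots+u_kx_k+t)=x_1\cdots x_k\,\Delta^kG(t)=f_k(\mathbf x).$$

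Each summand is a ridge function with $\pm1$ weights, so it needs at most $d+1$ neurons. ∎

**Lemma 8.** *Suppose that a single-hidden-layer network with hidden weights in $\{0,\pm1\}$ and a binary output layer approximates $f_k$ with error below $1$. Then its width satisfies*

$$M\ge(2e)^{-k}\binom{d-k}{k}^{1/2}.$$

*Proof.* Put $\psi=x_1\cdots x_k\,e_k$, so that $\psi=f_k|\psi|$. Every polynomial $p$ of degree at most $k$ on the cube satisfies $(\mathbb E\,p^2)^{1/2}\le e^k\,\mathbb E|p|$ [12, Theorem 9.22]. Applying this to $e_k$ and using (1), we get

$$\mathbb E[S\psi]\ge\mathbb E|\psi|\ge e^{-k}\binom{d-k}{k}^{1/2}. \tag{4}$$

Let $h$ be a neuron whose weight vector has support $J$, with $|J|=r$. Its Fourier coefficient $\hat h(U)=\mathbb E[h\prod_{i\in U}x_i]$ vanishes unless $U\subseteq J$. Thus $\mathbb E[h\psi]=0$ unless $\{1,\dots,k\}\subseteq J$ and $r\ge2k$.

In the remaining case, we use that $h$ is symmetric in the variables of $J$, up to negations. The coefficients $\hat h(U)$ with $U\subseteq J$ and $|U|=2k$ therefore have a common absolute value. By Parseval's identity, it is at most $\binom r{2k}^{-1/2}$. The expectation $\mathbb E[h\psi]$ is a sum of $\binom{r-k}k$ of these coefficients, and

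$$\binom{r-k}{k}^2\le\binom rk\binom{r-k}k=\binom r{2k}\binom{2k}k\le4^k\binom r{2k}.$$

Hence $|\mathbb E[h\psi]|\le2^k$ for every neuron. So $\mathbb E[S\psi]\le2^kM$, and (4) gives the claim. ∎

**Theorem 9.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Let $d\to\infty$ and $d^{1+\delta}\le n\le2^{d^{1-\delta}}$. In the worst case over normalized single-hidden-layer FC-BNNs of width $n$ on $\{\pm1\}^d$, the least width of a fully binarized single-hidden-layer FC-BNN with error below $\varepsilon$ is*

$$d^{\Theta(\log n)} .$$

*Proof.* Theorem 3 gives the upper bound. For the lower bound, take $k=\lfloor\log(n/(d+1))\rfloor$. Then $k=\Omega(\log n)$ and $k\le d^{1-\delta}$. By Lemma 7, a network of width $n$ computes $f_k$. By Lemma 8, the required width is at least

$$\Big(\frac{d-k}{4e^2k}\Big)^{k/2}\ge d^{\delta k/4}$$

for large $d$. ∎

The networks in Theorem 3 use new weight vectors. This cannot be avoided.

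**Theorem 10.** *There is a normalized single-hidden-layer FC-BNN on $\{\pm1\}^d$ of width at most $d(d+1)$ with the following property. Every fully binarized single-hidden-layer network that uses only its weight vectors, with any thresholds, needs width $d^{(1/2-o(1))d}$ to achieve error below $1/(2\sqrt d)$.*

*Proof.* By Theorem 2, there is a Euclidean unit vector $\mathbf u$ with $\|\mathbf H_d\mathbf u\|_2\le1/\Lambda_d$. Choose $j$ with $|u_j|\ge1/\sqrt d$. The function $x_j$ is a linear combination of the $d$ forms $\mathbf w\cdot\mathbf x$, where $\mathbf w$ runs through the rows of $\mathbf H_d$. This gives the network.

A neuron $h$ with such a weight vector satisfies $\mathbb E[h\,\mathbf x]=c\,\mathbf w$ with $|c|\le1$, by symmetry. Hence $|\mathbb E[h\,(\mathbf u\cdot\mathbf x)]|\le1/\Lambda_d$. Suppose that $\alpha S$ has width $M$ and approximates $x_j$ with the stated error. Since $\mathbb E|\mathbf u\cdot\mathbf x|\le1$ and $|\alpha|<2$ by (1),

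$$\frac1{2\sqrt d}\le\big|\mathbb E[\alpha S\,(\mathbf u\cdot\mathbf x)]\big|\le\frac{2M}{\Lambda_d}. \qquad ∎$$

For networks of this width and for this error, Theorem 3 gives width $d^{O(\log d)}$.

## 6 Single Hidden Layer, Quantized Weights, Binary Inputs

Other choices of generators in (3) handle larger weight alphabets.

**Theorem 11.** *Let $f$ be computed on $\{\pm1\}^d$ by a single hidden layer of $n$ neurons with real output weights, and let $\|f\|_\infty\le1$. In each case below, a single-hidden-layer network with a binary output layer approximates $f$ with error below $\varepsilon$.*

1. *If the hidden weights lie in $\{0,\pm1\}$, the new hidden weights do too, and the width is at most $37d^3(8d^2)^{2\log_{4/3}n}\varepsilon^{-2}$.*
2. *If each neuron has at most $q$ distinct real weights, the new hidden weights are integers of absolute value at most $(d+1)^{2q}$, and the width is at most $(d+1)^{O(q^2\log 2n)}\varepsilon^{-2}$.*

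*Proof.* We bound $\|f\|_A$ for sums of $m$ ridge functions of the given kind, by the induction used in Lemma 5. Lemma 6 then gives the widths. Both kinds of weight vector are preserved under restriction.

**Case 1.** Let $A=\{0,\pm1\}$. Call a coordinate *sparse* if at least $m/4$ of the weight vectors vanish there, and *dense* otherwise. If dense coordinates exist, fix one of them, $i$. For every other dense coordinate $j$, more than $m/2$ of the vectors are nonzero at both $i$ and $j$. After negating coordinate $j$ if necessary, at least $m/4$ of them satisfy $w_i=w_j$.

Let $T$ consist of these swaps $(i\;j)$ and the negations of the sparse coordinates. Each $F_\tau$ has at most $3m/4$ terms, and we can take $\ell=2d-1$. The average $\bar f$ depends only on the sum of the dense coordinates, so $\|\bar f\|_A\le1$. Since $1+4d(2d-1)\le8d^2$, induction using (3) gives

$$\|f\|_A\le(8d^2)^{\log_{4/3}m}.$$

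**Case 2.** Let $A=\{-B,\dots,B\}$, where $B=(d+1)^{2q}$ stays fixed during the induction. Join two coordinates $i,j$ by an edge if at least $m/(2q)$ of the vectors satisfy $w_i=w_j$.

Among any $2q$ coordinates, each vector has equal entries on at least $q$ of the $q(2q-1)$ pairs. By averaging, one of these pairs is an edge. The graph therefore has fewer than $2q$ connected components.

Let $T$ consist of the swaps along edges. They generate all permutations that map each component to itself, and we can take $\ell=d^2$. To see this, move the required entry to a leaf of a spanning tree, delete that leaf, and repeat.

The average $\bar f$ depends only on the number of entries $+1$ in each component. Giving the components the weights $1,d+1,(d+1)^2,\dots$ encodes these numbers in one linear form with coefficients in $A$. Thus $\|\bar f\|_A\le1$.

Each $F_\tau$ has at most $(1-\frac1{2q})m\le e^{-1/(2q)}m$ terms. In particular, all $F_\tau$ vanish when $m=1$. Since $1+4D\ell\le5d^3B$, induction using (3) gives

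$$\|f\|_A\le(5d^3B)^{2q\ln m}. \qquad ∎$$

**Remark 2.** By Lemma 8 and Case 1, Theorem 9 also holds when both networks have ternary hidden weights.

**Remark 3.** Case 2 has a consequence for circuits. Suppose that a $\pm1$-valued function is within $1/2$, at every input, of a real linear combination of polynomially many threshold gates. If each gate has polylogarithmically many distinct weights, the function has a depth-two majority circuit of quasi-polynomial size. No bound on the coefficients is needed.

## 7 Negative Result: Single Hidden Layer, FC-BNN, Real Inputs

Theorem 3 uses the boundedness of the network on the whole cube. For general input sets, we show that the exponent in Theorem 1 is optimal, even when new neurons with real weights are allowed. We choose inputs on which every new neuron behaves like a constant or like an old neuron. The argument of [1] for a single gate then applies.

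**Theorem 12.** *For every $n$ there are a bounded set $X\subseteq\mathbb R^n$ and a single-hidden-layer FC-BNN $\mathcal O:X\to\{\pm1\}$ of width $n$ with the following property. Every single-hidden-layer network with real hidden weights, a binary output layer and error below $1$ has width at least $n^{(1/2-o(1))n}$.*

*Proof.* **Step 1: Construction.** Let $\mathbf H=\mathbf H_n$ have rows $\mathbf p^1,\dots,\mathbf p^n$. Choose $i$ so that row $i$ of $\mathbf H^{-1}$ contains an entry of absolute value $\Lambda_n$. Put $y_j=\operatorname{sgn}(\mathbf H^{-1})_{ij}$ and $\mathbf a=\mathbf H^{-1}\mathbf y$. Define

$$\mathcal O(\mathbf x)=\sum_{l=1}^na_l\,\sigma_0(\mathbf p^l\cdot\mathbf x),\qquad \mathbf x^j(\lambda)=\mathbf H^{-1}\big(p^j_1\lambda,\;p^j_2\lambda^2,\;\dots,\;p^j_n\lambda^n\big)^\top .$$

Let $X$ consist of the points $\pm\mathbf x^j(\lambda)$ with $1\le j\le n$ and $0<\lambda\le1$. At $\pm\mathbf x^j(\lambda)$, the hidden layer outputs $\pm\mathbf p^j$, and so $\mathcal O$ equals $\pm y_j$.

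**Step 2: Other neurons.** Let $\alpha S$ be an approximating network of width $M$, and let $\sigma_b(\mathbf w\cdot\mathbf x)$ be one of its neurons. If $b\ne0$ or $\mathbf w=\mathbf 0$, this neuron is constant on the $2n$ points $\pm\mathbf x^j(\lambda)$ for all sufficiently small $\lambda$.

Otherwise, put $\mathbf u=(\mathbf H^{-1})^\top\mathbf w\ne\mathbf 0$, so that

$$\mathbf w\cdot\mathbf x^j(\lambda)=\sum_{l}u_l\,p^j_l\,\lambda^l .$$

Let $l$ be the first index with $u_l\ne0$. This index does not depend on $j$. For all sufficiently small $\lambda$, the neuron outputs $\pm\operatorname{sgn}(u_l)p^j_l$ at $\pm\mathbf x^j(\lambda)$.

Fix $\lambda$ small enough for all $M$ neurons. Summing over them gives a vector $\mathbf z\in\mathbb Z^n$ with $\|\mathbf z\|_1\le M$ and

$$\tfrac12\big(S(\mathbf x^j(\lambda))-S(-\mathbf x^j(\lambda))\big)=(\mathbf H\mathbf z)_j\qquad\text{for all }j .$$

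**Step 3: The bound.** By (1), $y_j(\mathbf H\mathbf z)_j\ge1$ for every $j$. Therefore

$$M\ge z_i=\sum_j(\mathbf H^{-1})_{ij}(\mathbf H\mathbf z)_j\ge\sum_j\big|(\mathbf H^{-1})_{ij}\big|\ge\Lambda_n. \qquad ∎$$

## 8 One Additional Hidden Layer, FC-BNN, Arbitrary Inputs

Our lower bounds depend on keeping the depth fixed. With an additional layer, we can reduce the weights modulo an integer, as is done in [6]. Since the output is bounded, a single modulus is enough.

**Theorem 13.** *Let $\mathcal O$ be an FC-BNN on any set $X$, with $\|\mathcal O\|_\infty\le1$ and $n$ neurons in its last hidden layer. Some fully binarized FC-BNN with one more hidden layer approximates $\mathcal O$ with error below $\varepsilon$. Its last two hidden layers have widths at most $9n^2/\varepsilon$ and $36n^2/\varepsilon$, and its earlier layers are those of $\mathcal O$.*

*Proof.* **Step 1: Reduction of the weights.** Write $\mathcal O=\sum_ia_ih_i$. Put $K=\lceil n/\varepsilon\rceil$ and $P=4K+1\le9n/\varepsilon$. Let $z_i$ be an integer nearest to $Ka_i$, and let $Z=\sum_iz_ih_i$. On $X$ we have $|Z/K-\mathcal O|\le\varepsilon/2$ and $|Z|\le2K$.

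Choose $r_i\in\{1,\dots,P\}$ congruent to $z_i$ modulo $P$, and put $Y=\sum_ir_ih_i$. Let $\rho(t)$ be the representative of $t$ modulo $P$ in $\{-2K,\dots,2K\}$. Then $Z=\rho(Y)$ on $X$.

**Step 2: The two layers.** Replace each $h_i$ by $r_i$ copies. This layer has at most $nP$ neurons, and their sum is $Y$. Since $\rho(\pm nP)=0$, identity (2) gives

$$\frac ZK=\frac1{2K}\sum_{s=-nP}^{nP-1}\big(\rho(s+1)-\rho(s)\big)\,\sigma_s(Y).$$

Each $\sigma_s(Y)$ is a neuron whose incoming weights all equal $1$. The coefficients are integers, and their absolute values sum to $2(P-1)$ over each of the $2n$ periods. Signed copies realize them with at most $4nP$ neurons and $\alpha=1/(2K)$. ∎

## 9 Conclusion

The cost of removing real output weights depends on the input space and on the permitted depth. For one hidden layer and fixed accuracy, it is $d^{\Theta(\log n)}$ on binary inputs, in the range of Theorem 9, and $n^{(1/2+o(1))n}$ on arbitrary input sets. One further hidden layer makes it at most quadratic.

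Three questions remain open. For $m=2^k$ weight vectors, with $k\to\infty$ and $k=d^{o(1)}$, our bounds on binary inputs are $d^{(1/2-o(1))k}$ and $d^{(4+o(1))k}$, so the constant in the exponent is undetermined. We also do not know whether the second case of Theorem 11 needs the larger weight alphabet. Finally, our lower bounds do not cover networks that keep a fixed depth of two or more hidden layers.
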